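# Optimal portfolios can stay a factor 2^p − 1 away from 1/N under high model ambiguity

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C44, D81, G11

**Keywords:** Model uncertainty; Naive diversification; Optimal transport; Robust optimization

## Abstract

Pflug, Pichler and Wozabal showed that robust risk minimizing portfolios tend to the $1/N$ portfolio as a Kantorovich ball of models grows. We determine how far this extends when the transport cost $\sum_n|x_n-y_n|^p$ is replaced by $\sum_n\varphi(x_n-y_n)$. Our risk functionals are convex, law invariant, translation equivariant and Lipschitz on $L^r$, and $\varphi$ grows at least like $|x|^r$.

For convex $\varphi$, the $1/N$ theorem holds for all such functionals and all markets if and only if $\varphi'(x+1)/\varphi'(x)\to1$. For Kantorovich metrics of order $p$ built from a continuous translation invariant metric on the line, the largest weight is asymptotically at most $2^p-1$ times the smallest. This constant is sharp for the Conditional Value-at-Risk. For that functional we also show that a cost which produces convergence in every market with a unique nominal long-only optimum leads to one of three rules: $1/N$, an entropy penalized portfolio, or the nominal long-only optimum itself.

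## 1. Introduction

Equal weighting is hard to beat out of sample (DeMiguel et al., 2009), and Pflug et al. (2012) gave it a rational foundation. They showed, for a class of convex risk functionals, that an investor who minimizes worst case risk over a Kantorovich ball approaches the $1/N$ portfolio as the radius grows. The result invites a simple explanation: the ambiguity treats all assets alike and eventually swamps the prior information. We show that this explanation is insufficient, identify the missing property, and give the sharp size of the failure without it.

We begin with the literature. Mohajerin Esfahani and Kuhn (2018, Proposition 7.2) obtain the $1/N$ limit for metrics of order one with an $\ell_p$ ground norm, $p<\infty$. Wozabal (2014) and Wu et al. (2022) extend the underlying identity between robustification and a norm penalty. Carassus and Wiesel (2023) prove convergence to a portfolio of minimal norm for expected utility, allowing general constraints and ground norms. Pardhi and Deo (2026) reach the same limit at extreme risk levels. In these results the cost is a power of a norm, and the proofs use its homogeneity.

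Other limits are known when the marginals are fixed (Pflug and Pohl, 2018), when the support is a box (Hsieh and Gan, 2026), and for the $\ell_\infty$ ground norm, whose dual norm is constant on long-only portfolios (Yadav and Mehra, 2026). General costs at a fixed radius are treated by Blanchet and Murthy (2019) and Bartl et al. (2020).

We keep unrestricted supports and marginals, and a cost which is a sum of identical terms, one for each asset. Only the function $|x|^p$ is changed, to $\varphi$. The decisive quantity is

$$\Lambda=\sup_{t>0}\ \limsup_{x\to\infty}\frac{\varphi'(x+t)}{\varphi'(x)}\in[1,\infty].\tag{1}$$

Under the assumptions of Section 2 we prove the following.

1. The ratio of the largest to the smallest optimal weight is asymptotically at most $\Lambda$. For the Conditional Value-at-Risk (CVaR) this is sharp for every cost. If $\Lambda>1$, convergence to $1/N$ fails for CVaR in *every* market in which $1/N$ is not already nominally optimal (Propositions 1 and 2).
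2. If $|x-y|$ is replaced by another continuous translation invariant metric, the largest possible value of $\Lambda$ at order $p$ is exactly $2^p-1$. Thus $p=1$ is the only order at which the $1/N$ theorem does not depend on this choice (Proposition 3).
3. For monotone or positively homogeneous functionals, exponential costs lead to an entropy penalty, and superexponential costs to a long-only problem without a diversification penalty. For CVaR, these and $1/N$ are the only limit rules (Propositions 4 and 5).

Entropic diversification was proposed by Bera and Park (2008), and short sale constraints were studied as a remedy for estimation error by Jagannathan and Ma (2003). Both appear here as limits of the model that produces $1/N$. Our classification of costs uses ideas from Karamata's theory of regular variation (see Bingham et al., 1987).

Section 2 sets up the problem, and Section 3 contains the main results. Section 4 works out the limits for CVaR and the Markowitz functional. Section 5 concludes.

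## 2. Investing under a general transport cost

There are $N\ge2$ assets. A *market* is a reference distribution $P$ for their loss vector $X$. The probability space $(\Omega,\mathcal F,\mu)$ carries $X$ and an independent uniform variable. Portfolios belong to $W=\{w\in\mathbb R^N:\langle w,\mathbb 1\rangle=1\}$. We write $W_+$ for the long-only portfolios and $u=\mathbb 1/N$. The *imbalance* of $w$ is

$$I(w)=\frac{\max_n w_n}{\min_n w_n}$$

if all weights are positive, and $I(w)=\infty$ otherwise. Only $u$ has imbalance one.

Fix $1\le r<\infty$ and assume $X\in L^r$. Throughout, the risk functional $\mathcal R:L^r\to\mathbb R$ is convex, law invariant and Lipschitz with constant $C$, and $\mathcal R(Y+c)=\mathcal R(Y)+c$ for constants $c$. By convex duality,

$$\mathcal R(Y)=\sup_{Z\in\mathcal Z}\{\mathbb E(YZ)-\mathcal R^*(Z)\},\tag{2}$$

where $\mathcal Z$ is the domain of the conjugate $\mathcal R^*$. Each $Z\in\mathcal Z$ satisfies $\mathbb EZ=1$ and $\|Z\|_{L^{r'}}\le C$, with $1/r+1/r'=1$.

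Unlike Pflug et al. (2012), we require translation equivariance, but we do not require the subgradients to have constant norm. Both of their examples are covered:

1. The Markowitz functional $M_\gamma(Y)=\mathbb EY+\gamma\sqrt{\operatorname{Var}Y}$, $\gamma>0$, with $r=2$.
2. The functional $\operatorname{CVaR}_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1F_Y^{-1}(s)\,ds$, $0<\alpha<1$, with $r=1$.

A *cost* is a continuous even function $\varphi:\mathbb R\to[0,\infty)$ with $\varphi(0)=0$ and

$$\liminf_{x\to\infty}\varphi(x)/x^r>0.\tag{3}$$

The ambiguity set with budget $b>0$ consists of the laws of all $Y$ that can be coupled with $X$ so that $\mathbb E\sum_n\varphi(Y_n-X_n)\le b$. For $\varphi=|\cdot|^p$ this is a ball in the Kantorovich metric $d_p$ of Pflug et al. (2012). The independent uniform variable lets us realize every coupling on $\Omega$. Hence the worst case risk is

$$F(w)=\sup\Big\{\mathcal R(\langle w,X+\Delta\rangle):\mathbb E\sum_n\varphi(\Delta_n)\le b\Big\}.\tag{4}$$

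By Lemma 4 in the Appendix, $F$ does not change when $\varphi$ is replaced by its convex envelope. **We therefore take $\varphi$ to be convex.** Its right derivative is denoted by $\varphi'$, and (1) refers to this convex function. Since $\varphi'$ is monotone, $\Lambda=1$ holds as soon as the limit superior in (1) equals one for a single $t>0$.

We parametrize the budget by $b=N\varphi(\kappa)$ and write $F_\kappa$ for (4). A portfolio is *optimal* if it minimizes $F_\kappa$ over $W$. A *limit portfolio* is a limit of optimal portfolios along some sequence $\kappa_j\to\infty$. The *nominal problem* is to minimize $\mathcal R(\langle w,X\rangle)$.

By (3), the quantity $m(b)=\sup\{\|D\|_{L^r}:\mathbb E\varphi(D)\le b\}$ is finite. Thus $F_\kappa$ is finite and continuous. Moreover,

$$m(b)=o(b)\quad\text{as }b\to\infty,\quad\text{if }\varphi'\text{ is unbounded}.\tag{5}$$

For $r>1$ this follows from (3). For $r=1$ it follows from Jensen's inequality $\varphi(\mathbb E|D|)\le b$.

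## 3. Limits of robust risk minimizing strategies

We first reduce (4) to one dimension, as Wu et al. (2022) and Carassus and Wiesel (2023) do for norms. Put

$$c_w(y)=\min\Big\{\sum_n\varphi(\delta_n):\langle w,\delta\rangle=y\Big\}.$$

This function is even and convex, and $0\le c_w\le N\varphi=c_u$. Selecting minimizers measurably gives

$$F_\kappa(w)=\sup\{\mathcal R(\langle w,X\rangle+D):\mathbb Ec_w(D)\le b\}.\tag{6}$$

We call such a $D$ *feasible for $w$*. The next lemma shows that a bounded perturbation outweighs the nominal difference between two portfolios.

**Lemma 1.** *There is a constant $M>0$ with the following property. For all $w,w'\in W$ there is a random variable $B$ with $|B|\le M\|w-w'\|_\infty$ and*

$$\mathcal R(\langle w,X\rangle+D+B)\ge\mathcal R(\langle w',X\rangle+D)+\|w-w'\|_\infty\qquad\text{for all }D\in L^r.$$

**Proof.** Let $X^T=X\mathbb 1_{\{\|X\|_1\le T\}}$, with $T$ so large that $\|X-X^T\|_1$ has $L^r$ norm at most $1/C$. Take $B=\langle w'-w,X^T\rangle+2\|w-w'\|_\infty$ and $M=T+2$. The inequality follows from translation equivariance and the Lipschitz property. □

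**Proposition 1.** *For large $\kappa$, optimal portfolios exist and satisfy $\|w\|_\infty<2$. Every limit portfolio $v$ satisfies $I(v)\le\Lambda$. In particular, the optimal portfolios converge to $u$ if $\varphi'(x+1)/\varphi'(x)\to1$.*

**Proof.** Let $\|w\|_\infty\ge2$, let $D$ be feasible for $u$, and take $B$ from Lemma 1 with $w'=u$. Moving only the asset with the largest absolute weight gives

$$c_w(D+B)\le\varphi\big(|D|/2+2M\big)\le\tfrac12\varphi(D)+\tfrac12\varphi(4M).$$

For $\kappa\ge4M$, the variable $D+B$ is therefore feasible for $w$. Hence $F_\kappa(w)\ge F_\kappa(u)+\|w-u\|_\infty$, which proves the first assertion.

Now let optimal portfolios $w=w^j$ converge to $v$ along $\kappa=\kappa_j\to\infty$, and suppose $I(v)>\Lambda$.

*Case 1: $\varphi'$ is bounded.* Then $\varphi(x)/x$ increases to some $a\in(0,\infty)$. Since $v\ne u$, there is $\beta>1$ with $\|w\|_\infty\ge\beta/N$ for large $j$. With $D$ and $B$ as above, Jensen's inequality gives $\mathbb E|D|\le\kappa$. Thus, for large $j$,

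$$\mathbb Ec_w(D+B)\le aN(\kappa+3M)/\beta\le N\varphi(\kappa).$$

Again $F_\kappa(w)>F_\kappa(u)$, a contradiction.

*Case 2: $\varphi'$ is unbounded.* Let $v_1$ be the largest and $v_2$ the smallest weight of $v$. Choose $\ell>\Lambda$ and $\varepsilon\in(0,1)$ such that, for large $j$, the portfolio $w'=w-\varepsilon(e_1-e_2)$ satisfies

$$w'_1\ge\varepsilon,\qquad w'_1>\ell w'_2.$$

We claim that there is $y_0>0$, independent of $j$, with

$$c_w(y+M\varepsilon)\le c_{w'}(y)\qquad\text{for }y\ge y_0.\tag{7}$$

Let $\delta$ attain $c_{w'}(y)$. There is a multiplier $\lambda$ with $\lambda w'_n\in\partial\varphi(\delta_n)$ for all $n$. Since $\|w'\|_1\le3N$,

$$\lambda y=\sum_n\lambda w'_n\delta_n\ge\sum_n\varphi(\delta_n)\ge\varphi\big(y/(3N)\big).$$

Thus $\lambda\to\infty$ as $y\to\infty$, uniformly in $j$. The same holds for $\delta_1$, because $\varphi'(\delta_1)\ge\lambda\varepsilon$. For large $y$, (1) then gives $\varphi'(\delta_1)\le\ell\varphi'(\delta_1-M)$. If $\delta_2>\delta_1-M$, we would obtain

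$$\lambda w'_2\ge\varphi'(\delta_1-M)\ge\lambda w'_1/\ell,$$

which is false. Hence $\langle w,\delta\rangle=y+\varepsilon(\delta_1-\delta_2)\ge y+M\varepsilon$. As $c_w$ is nondecreasing on $[0,\infty)$, this proves (7).

Let $D$ be feasible for $w'$, and take $B$ from Lemma 1. By (7),

$$\mathbb Ec_w(D+B)\le b+K,\qquad K=N\varphi(y_0+M).$$

By convexity, $\frac b{b+K}(D+B)$ is feasible for $w$. Also $c_w(y)\ge\varphi(y/(2N))$, so $\|D+B\|_{L^r}\le2Nm(b+K)$. Taking the supremum over $D$ yields

$$F_\kappa(w)\ge F_\kappa(w')+\varepsilon-2NCK\,\frac{m(b+K)}{b+K}.$$

By (5), this contradicts optimality for large $j$. □

For the lower bounds we use spectral risk functionals (Acerbi, 2002),

$$\mathcal R(Y)=\int_0^1\sigma(s)F_Y^{-1}(s)\,ds,$$

where $\sigma\ge0$ is nondecreasing and has integral one. We call $\mathcal R$ *regular* if $\sigma$ is not constant and, for some $\alpha\in[0,1)$, vanishes on $[0,\alpha)$ and is positive and continuous on $[\alpha,1]$. We then take $r=1$ and put $\Gamma=\sigma(1)/\sigma(\alpha)$. CVaR is the case $\Gamma=1$.

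Such a functional is the maximum of $\mathbb E(YZ)$ over all $Z$ distributed as $\sigma(U)$, with $U$ uniform. Interchanging suprema gives

$$F_\kappa(w)=\mathcal R(\langle w,X\rangle)+h_\kappa(w),\qquad h_\kappa(w)=\sup\Big\{\mathbb E(Z\langle w,\Delta\rangle):\mathbb E\sum_n\varphi(\Delta_n)\le b\Big\}.\tag{8}$$

Here $h_\kappa$ depends only on the law of $Z$, since $\Delta$ may be replaced by $\mathbb E(\Delta\mid Z)$.

For $\varphi=|\cdot|^p$, the premium $h_\kappa$ is $\kappa$ times a norm, so its slopes grow with $\kappa$. For other costs it can return to a bounded slope at arbitrarily high levels of ambiguity.

**Lemma 2.** *Let $\mathcal R$ be a regular spectral functional. Suppose $v\in W$ and $t>0$ satisfy $\Gamma I(v)<\limsup_{x\to\infty}\varphi'(x+t)/\varphi'(x)$. Then there are $\kappa_j\to\infty$ such that*

$$h_{\kappa_j}(w)\ge h_{\kappa_j}(v)-t\|w-v\|_1\qquad\text{for all }w\in W.$$

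**Proof.** There are arbitrarily large $x$ with $\varphi'(x+t)\ge\Gamma I(v)\varphi'(x)>0$. Put $\lambda=\varphi'(x)/(\sigma(\alpha)\min_nv_n)$. On $\{Z>0\}$, all numbers $\lambda Zv_n$ lie in $[\varphi'(x),\varphi'(x+t)]$. On this event let $\Delta_n$ be the least $y\in[x,x+t]$ with $\varphi'(y)\ge\lambda Zv_n$. On $\{Z=0\}$ let $\Delta_n=0$. Then $\lambda Zv_n\in\partial\varphi(\Delta_n)$ almost surely.

Define $\kappa$ by $N\varphi(\kappa)=\mathbb E\sum_n\varphi(\Delta_n)$. It tends to infinity with $x$. By the subgradient inequality, $\Delta$ attains $h_\kappa(v)$. The vector $g=\mathbb E(Z\Delta)$ lies in $[x,x+t]^N$, and therefore

$$h_\kappa(w)-h_\kappa(v)\ge\langle w-v,g\rangle=\langle w-v,g-x\mathbb 1\rangle\ge-t\|w-v\|_1.\qquad\square$$

**Proposition 2.** *Let $\mathcal R$ be a regular spectral functional.*

1. *In every market, every limit portfolio satisfies $I(v)\le\max\{1,\Lambda/\Gamma\}$.*
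2. *Every $v$ with $I(v)<\Lambda/\Gamma$ is the unique optimal portfolio along a sequence $\kappa_j\to\infty$, in some market whose nominal problem is bounded below.*
3. *Let $\mathcal R=\operatorname{CVaR}_\alpha$, and fix any market in which $u$ does not solve the nominal problem. The optimal portfolios converge to $u$ if and only if $\Lambda=1$.*

**Proof.** For the first part, Proposition 1 lets us assume $1<\Lambda<\infty$. Then $\varphi'$ is unbounded and $v$ has positive weights. Suppose $I(v)>\max\{1,\Lambda/\Gamma\}$, and define $w=w^j$ and $w'$ as in Case 2 above. For small $\varepsilon$ there are constants $\beta_1>\beta_2>0$ such that, for large $j$,

$$w'_1\ge\beta_1,\qquad w'_2\le\beta_2,\qquad\Gamma\beta_1/\beta_2>\Lambda.$$

Lagrange duality, with Slater point $\Delta=0$, gives

$$h_\kappa(w)=\min_{\lambda>0}\frac1\lambda\Big(b+\sum_n\mathbb E\varphi^*(\lambda Zw_n)\Big).\tag{9}$$

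This is Amemiya's formula for an Orlicz norm. Let $\lambda$ attain the minimum for $w$. Then $\lambda\ge b/h_\kappa(w)\ge b/(2NCm(b))$, which tends to infinity by (5).

Write $\psi$ for the right derivative of the finite convex function $\varphi^*$. Using the same $\lambda$ for $w'$, we find

$$h_\kappa(w)-h_\kappa(w')\ge\varepsilon\,\mathbb E\big[Z\big(\psi(\lambda Z\beta_1)-\psi(\lambda Z\beta_2)\big)\big]\ge\varepsilon\int k(y)\,d\psi(\lambda y),$$

where $k(y)=\mathbb E(Z\mathbb 1_{\{Z\beta_2<y<Z\beta_1\}})$.

The function $k$ is lower semicontinuous. By continuity of $\sigma$, it is positive on $(\sigma(\alpha)\beta_2,\sigma(1)\beta_1)$. It is thus bounded away from zero on some interval $[y_1,y_2]$ with $y_2/y_1>\Lambda$.

Furthermore, $\psi(\lambda y_2)-\psi(\lambda y_1)\to\infty$. Otherwise this difference would be at most some $t$ along a sequence. The points $x=\psi(\lambda y_1)\to\infty$ would then satisfy $\varphi'(x+t)/\varphi'(x-1)\ge y_2/y_1$, contrary to (1).

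Hence $h_\kappa(w)-h_\kappa(w')\to\infty$. The nominal risks of $w$ and $w'$ stay bounded, so (8) contradicts the optimality of $w$.

For the second part, choose $t$ as in Lemma 2. Let $\xi$ be a standard normal vector and $X=s(\xi-\langle v,\xi\rangle\mathbb 1)$ with $s>0$. Then $\mathcal R(\langle w,X\rangle)=sc\|w-v\|_2$, where $c=\mathcal R(\xi_1)>0$ because $\sigma$ is not constant. Lemma 2 gives

$$F_{\kappa_j}(w)-F_{\kappa_j}(v)\ge(sc-t\sqrt N)\|w-v\|_2.$$

It suffices to take $s$ large.

For the third part, sufficiency is Proposition 1. Let $\Lambda>1$ and $f(w)=\mathcal R(\langle w,X\rangle)$. Since $f$ is convex and $u$ is not a minimizer, there are $c>0$ and portfolios $v\ne u$ arbitrarily close to $u$ with

$$f(u)-f(v)\ge c\|u-v\|_1.$$

Put $t=c/2$. The limit superior in Lemma 2 exceeds one and $\Gamma=1$, so the lemma applies to one of these $v$. Every optimal portfolio at $\kappa_j$ then satisfies $f(w)-f(v)\le t\|w-v\|_1$. This defines a closed set which does not contain $u$. □

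We now ask how large $\Lambda$ can be for a Kantorovich metric of given order. Let $\varrho(x-y)$ be a metric on $\mathbb R$, with $\varrho$ continuous, and define

$$d_{p,\varrho}(P,Q)=\inf_{X\sim P,\,Y\sim Q}\Big(\mathbb E\sum_n\varrho(X_n-Y_n)^p\Big)^{1/p}.$$

The choice $\varrho=|\cdot|$ gives $d_p$.

**Proposition 3.** *Let $1\le p<\infty$, and consider the metrics $d_{p,\varrho}$ for which $\varrho^p$ satisfies (3).*

1. *Each of them has $\Lambda\le2^p-1$. Hence every limit portfolio satisfies $I(v)\le2^p-1$.*
2. *For $p>1$ and $r=1$, one of them satisfies $d_{p,\varrho}\le d_p$ and $\Lambda=2^p-1$. For this metric and CVaR, every portfolio of imbalance less than $2^p-1$ is a limit portfolio in some market.*
3. *A regular spectral functional yields convergence to $u$ for all these metrics and all markets if and only if $\Gamma\ge2^p-1$.*

**Proof.** Let $\varphi$ be the convex envelope of $\varrho^p$. Since $\varrho(2x)\le2\varrho(x)$, the function $2^{-p}\varphi(2x)$ is a convex minorant of $\varrho^p$. Thus $\varphi(2x)\le2^p\varphi(x)$, and for $x>0$,

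$$\frac{\varphi(x)}x\le\varphi'(x)\le\frac{\varphi(2x)-\varphi(x)}x\le(2^p-1)\frac{\varphi(x)}x.$$

The upper bound shows that $(\log\varphi)'\to0$, so $\varphi(x+t)/\varphi(x)\to1$. Applying the upper bound at $x+t$ and the lower bound at $x$ proves the first part.

For the second part we first construct a single kink. For small $\varepsilon\in(0,1/2)$ put

$$a=1-\varepsilon(1-1/p),\qquad\beta=(2^p-1)a>1.$$

Define an even convex function by $\varphi_\varepsilon(0)=0$ and

$$\varphi_\varepsilon'(x)=\begin{cases}\min\{(x/\varepsilon)^{p-1},1\},&0\le x<1,\\ \beta,&x\ge1.\end{cases}$$

Then $\varphi_\varepsilon(1)=a$. We claim that $\varrho_\varepsilon=\varphi_\varepsilon^{1/p}$ is subadditive when $\varepsilon$ is small. It is even and increasing on $[0,\infty)$, so only nonnegative arguments matter.

The function $\varrho_\varepsilon$ is concave on $[0,1]$ and on $[1,\infty)$. For a fixed sum $x+y$, the minimum of $\varrho_\varepsilon(x)+\varrho_\varepsilon(y)$ is therefore attained with one argument in $\{0,1\}$. It remains to check $\varrho_\varepsilon(1+y)\le\varrho_\varepsilon(1)+\varrho_\varepsilon(y)$, that is,

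$$a+\beta y\le\Theta(\varphi_\varepsilon(y)),\qquad\Theta(z)=(a^{1/p}+z^{1/p})^p.\tag{10}$$

The function $\Theta$ is concave, with $\Theta'\ge1$. There are three ranges.

- On $[0,\varepsilon]$, the right side is at least $a+pa^{1-1/p}(p\varepsilon^{p-1})^{-1/p}y$. This gives (10) for small $\varepsilon$.
- At $y=1$ both sides equal $2^pa$. Since $\varphi_\varepsilon$ is affine on $[\varepsilon,1]$, concavity gives (10) there.
- On $[1,\infty)$, the right side has slope at least $\beta$.

This proves the claim.

We next place such kinks at widely separated scales. Choose sufficiently small $\varepsilon_k\downarrow0$ and increasing constants $L_k\ge1$ with $\varphi_{\varepsilon_k}(x)\le L_k\min\{|x|,|x|^p\}$. Put $s=(p+1)/2$, $x_0=1$ and $x_k=(4L_k)^{2/(p-1)}x_{k-1}$. Define

$$\varphi(x)=\sup_{k\ge1}\ x_k^s\,\varphi_{\varepsilon_k}(x/x_k),\qquad\varrho=\varphi^{1/p}.$$

Every term is at most $L_kx_k^{s-p}|x|^p\le|x|^p$. Suprema preserve convexity and subadditivity. Hence $\varphi$ is a convex cost for $r=1$, and $\varrho\le|\cdot|$ defines a metric.

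At $x=x_k$, the $k$th term is at least $x_k^s/2$. The $j$th term is at most

$$x_k^sL_j(x_j/x_k)^{s-1}\quad(j<k),\qquad x_k^sL_j(x_k/x_j)^{p-s}\quad(j>k).$$

Both bounds are at most $x_k^s/4$. The supremum of the terms with $j\ne k$ is finite and convex, hence continuous. So $\varphi$ equals its $k$th term near $x_k$, and $\varphi'$ jumps there by a factor tending to $2^p-1$. Thus $\Lambda=2^p-1$.

The statement on CVaR and the third part now follow from Proposition 2. □

For $p=2$ and two assets, allocations arbitrarily close to $(3/4,1/4)$ can thus recur at arbitrarily high ambiguity, while no more uneven allocation is a limit portfolio. A smaller failure already occurs for costs very close to $x^2$.

**Example 1.** Let $K>1$ and $\ell=(\sqrt K+\sqrt{K-1})^2$. Let $\varphi$ interpolate $x^2$ linearly between the points $\pm\ell^k$, $k\in\mathbb Z$. The maximum of $\varphi(x)/x^2$ is $(1+\ell)^2/(4\ell)=K$, so $x^2\le\varphi(x)\le Kx^2$. Consecutive slopes have ratio $\ell$, so $\Lambda=\ell$. For $K=1.01$ we get $\ell>1.22$. A one percent change in the cost allows a recurring 22 percent difference between optimal CVaR weights.

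These examples rely on irregular growth of the marginal cost. We turn to regular growth. Say that $\varphi$ has *type* $\tau\in[0,\infty]$ if

$$\lim_{x\to\infty}\frac{\varphi'(x+t)}{\varphi'(x)}=e^{t/\tau}\qquad\text{for all }t>0,$$

with $e^{t/\infty}=1$ and $e^{t/0}=\infty$. The costs $|x|^p$, $\cosh(x/\tau)-1$ and $e^{x^2}-1$ have types $\infty$, $\tau$ and $0$, respectively. Type $\infty$ means $\Lambda=1$.

**Lemma 3.** *Let $\varphi$ have type $\tau<\infty$, let $\nu$ be a probability measure, and let $q>1$. As $\kappa\to\infty$, uniformly over probability densities $f$ in a bounded subset of $L^q(\nu)$,*

$$\sup\Big\{\int fD\,d\nu:\int\varphi(D)\,d\nu\le\varphi(\kappa)\Big\}=\kappa+\tau\int f\log f\,d\nu+o(1).$$

**Proof.** Put $g_\kappa(t)=(\varphi(\kappa+t)-\varphi(\kappa))/\varphi'(\kappa)$. The constraint reads $\int g_\kappa(D-\kappa)\,d\nu\le0$. By Fenchel's inequality, the supremum is at most $\kappa+\int g_\kappa^*(f)\,d\nu$. We show that

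$$g_\kappa^*(y)\to\tau(y\log y-y+1)\qquad\text{for }y\ge0.\tag{11}$$

Choose $T,x_0>0$ with $\varphi'(x+T)\ge2\varphi'(x)>0$ for $x\ge x_0$. For $y>0$, a maximizer $t_\kappa$ of $yt-g_\kappa(t)$ satisfies $y\in\partial g_\kappa(t_\kappa)$. Hence $t_\kappa\to\tau\log y$. Now

$$g_\kappa^*(y)=\int_0^{t_\kappa}(y-g_\kappa'(s))\,ds,$$

and the integrand is bounded in absolute value by $|y-1|$. This gives (11) for $y>0$. For $y=0$,

$$g_\kappa^*(0)=\frac{\varphi(x_0)}{\varphi'(\kappa)}+\int_0^{\kappa-x_0}\frac{\varphi'(\kappa-s)}{\varphi'(\kappa)}\,ds\to\tau,$$

because the integrand is dominated by $2^{1-s/T}$.

Each $g_\kappa^*$ is convex with minimum zero at $y=1$. It is thus monotone on either side of $1$, and (11) holds uniformly on bounded intervals. For $y\ge1$ and $\kappa\ge x_0$ we have $t_\kappa\le T(1+\log_2y)$, so $g_\kappa^*(y)\le Ty(1+\log_2y)$. The $L^q$ bound therefore makes the contribution of large values of $f$ uniformly small. This proves the upper bound.

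For $\tau=0$, the lower bound follows from $D=\kappa$. For $\tau>0$, fix $L>1$, let $f_L=\min\{\max\{f,1/L\},L\}$, and take

$$D=\kappa+\tau\log\frac{f_L}{1+2/L}.$$

We have $g_\kappa(t)\to\tau(e^{t/\tau}-1)$ locally uniformly, and $\int f_L\,d\nu\le1+1/L$. Thus $D$ is feasible for large $\kappa$, uniformly in $f$. Its value is at least

$$\kappa+\tau\int f\log\min\{f,L\}\,d\nu-\tau\log(1+2/L).$$

Let $L\to\infty$ and use the $L^q$ bound again. □

To state the limit problem, put

$$H(w)=\sum_nw_n\log(Nw_n),\qquad A=\sup_{Z\in\mathcal Z}\mathbb E|Z|,\qquad J(Z)=\mathbb E\Big(|Z|\log\frac{|Z|}{\mathbb E|Z|}\Big).$$

Here $H$ is the relative entropy of $w\in W_+$ with respect to $u$. We have $1\le A\le C$, and $J$ is nonnegative and bounded on $\mathcal Z$. Define

$$S_k(Y)=\sup_{Z\in\mathcal Z}\big\{\mathbb E(YZ)-\mathcal R^*(Z)+\tau J(Z)-k(A-\mathbb E|Z|)\big\},\qquad\mathcal R_\tau=\lim_{k\to\infty}S_k.$$

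The functionals $S_k$ are convex, $C$-Lipschitz and nonincreasing in $k$. If $\mathcal R$ is monotone, then $Z\ge0$ on $\mathcal Z$. In that case $A=1$, the parameter $k$ plays no role, and $\mathcal R_0=\mathcal R$. If $\mathcal R$ is positively homogeneous, then $\mathcal R^*=0$ on $\mathcal Z$ and $S_k(0)\ge0$. In both cases $\mathcal R_\tau$ is finite, convex and Lipschitz.

**Proposition 4.** *Let $\mathcal R$ be monotone or positively homogeneous, and let $\varphi$ have type $\tau<\infty$. Then every limit portfolio solves*

$$\min_{w\in W_+}\ \mathcal R_\tau(\langle w,X\rangle)+A\tau H(w).\tag{12}$$

*For $\tau>0$ the solution is unique, and the optimal portfolios converge to it.*

**Proof.** For $w\in W$ with $\|w\|_\infty\le2$, put $a=\|w\|_1\ge1$ and $\hat w_n=|w_n|/a$. Let $\nu$ be the product of $\mu$ and the uniform law on $\{1,\dots,N\}$. For $Z\in\mathcal Z$, the densities $f=N\hat w_n|Z|/\mathbb E|Z|$ are bounded in $L^{r'}(\nu)$, and

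$$\int f\log f\,d\nu=H(\hat w)+J(Z)/\mathbb E|Z|.$$

Since $\varphi$ is even, the sign of $Zw_n$ can be absorbed into $\Delta_n$. Lemma 3 gives, uniformly in $w$ and $Z$,

$$\sup_\Delta\mathbb E(Z\langle w,\Delta\rangle)=k\,\mathbb E|Z|+a\tau J(Z)+o(1),\qquad k=a\big(\kappa+\tau H(\hat w)\big),$$

where $\Delta$ ranges over the perturbations in (4). By (2),

$$F_\kappa(w)\ge S_k(\langle w,X\rangle)+Ak+o(1),$$

with equality if $w\in W_+$. Hence $F_\kappa-A\kappa$ converges on $W_+$ to the objective of (12). In addition, uniformly for $\|w\|_\infty\le2$,

$$F_\kappa(w)-A\kappa\ge\mathcal R_\tau(\langle w,X\rangle)+A\tau H(\hat w)+A\kappa(\|w\|_1-1)+o(1).$$

Apply this inequality to optimal portfolios, and compare them with any fixed element of $W_+$. First, $\|w\|_1\to1$, so limit portfolios lie in $W_+$. Second, by continuity, they solve (12). For $\tau>0$, uniqueness follows from the strict convexity of $H$. □

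For a monotone functional and a cost of type zero, high ambiguity thus eliminates short sales and otherwise returns the investor to the nominal problem. The next result shows that, for CVaR, the list of limit rules is complete.

**Proposition 5.** *Let $\mathcal R=\operatorname{CVaR}_\alpha$. The following are equivalent.*

1. *The optimal portfolios converge in every market whose nominal problem over $W_+$ has a unique solution.*
2. *The cost has a type $\tau\in[0,\infty]$.*

*The limit is then $u$ if $\tau=\infty$. Otherwise it is the minimizer of $\operatorname{CVaR}_\alpha(\langle w,X\rangle)+\tau H(w)$ over $W_+$.*

**Proof.** For CVaR, $0\le Z\le1/(1-\alpha)$ on $\mathcal Z$, so $J(Z)\le-\log(1-\alpha)$. Equality holds when $Z$ takes only the two extreme values, and such a $Z$ attains (2). Hence $\mathcal R_\tau=\operatorname{CVaR}_\alpha-\tau\log(1-\alpha)$. Propositions 1 and 4 now show that the second statement implies the first, with the stated limit.

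Conversely, fix $t>0$. Let $X=-te_1$ with probability $1-\alpha$, and $X=-te_1-se_n$ with probability $\alpha/N$ for each $n$, where $s>0$. Then

$$\operatorname{CVaR}_\alpha(\langle w,X\rangle)\ge-tw_1+s\min\Big\{1,\frac{\alpha}{N(1-\alpha)}\Big\}\max_nw_n^-,$$

with equality on $W_+$. Since $w_1\le1+N\max_nw_n^-$, the nominal problem is bounded below for large $s$. Its unique solution over $W_+$ is $e_1$.

By Jensen's inequality, $h_\kappa$ in (8) is the support function of

$$E_\kappa=\Big\{\delta\in\mathbb R^N:(1-\alpha)\sum_n\varphi(\delta_n)\le N\varphi(\kappa)\Big\}.$$

Take a large $x$ such that $\varphi$ is differentiable at $x$ and $x+t$. Choose $\kappa$ so that $\delta=x\mathbb 1+te_1$ lies on the boundary of $E_\kappa$. For every $w\in W$,

$$F_\kappa(w)\ge-tw_1+\langle w,\delta\rangle=x.$$

Equality holds exactly when $w$ is an outer normal of $E_\kappa$ at $\delta$. The unique optimal portfolio is therefore

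$$w\ \propto\ \big(\varphi'(x+t),\varphi'(x),\dots,\varphi'(x)\big).\tag{13}$$

By assumption these portfolios converge. So $\varphi'(x+t)/\varphi'(x)$ has a limit $g(t)\in[1,\infty]$ as $x\to\infty$ outside a countable set. Right continuity removes this exception.

The function $g$ is nondecreasing and satisfies $g(t+t')=g(t)g(t')$. It is thus identically infinite or of the form $e^{\theta t}$ with $0\le\theta<\infty$. Hence $\varphi$ has a type. □

## 4. Two risk functionals in detail

### 4.1. Conditional Value-at-Risk

Formula (13) gives the optimal portfolios exactly in the market of the last proof. Table 1 evaluates it for $N=2$ and $t=1$. For each cost, the level of ambiguity increases with $x$.

**Table 1.** Optimal weight of the first asset.

| Cost | $x=2.5$ | $x=3.5$ | $x=10.5$ | $x=15.5$ | Limit |
|---|---|---|---|---|---|
| $x^2$ | 0.583 | 0.563 | 0.523 | 0.516 | $1/2$ |
| Example 1, $K=9/8$ | 0.500 | 0.667 | 0.500 | 0.667 | none |
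| $\cosh x-1$ | 0.732 | 0.731 | 0.731 | 0.731 | $e/(1+e)$ |
| $e^{x^2}-1$ | 0.998 | 1.000 | 1.000 | 1.000 | $1$ |

The formula also explains the results. The worst case model equalizes the tail losses, so it moves the better asset further by the fixed amount $t$. The optimal weights are proportional to the marginal costs of these moves. Prior information is forgotten precisely when a fixed additional move has an asymptotically negligible relative effect on marginal cost.

### 4.2. Markowitz functional

By Proposition 1, the limit for $M_\gamma$ is $u$ for every cost of type $\infty$ with at least quadratic growth. For a cost of finite type, the risk functional itself changes in the limit.

Here $\mathcal Z=\{Z:\mathbb EZ=1,\ \mathbb EZ^2\le1+\gamma^2\}$. Thus $A=\sqrt{1+\gamma^2}$, attained by the variables with values $\pm A$ and mean one. We claim that, for every $\tau<\infty$,

$$\mathcal R_\tau(Y)=(A+1)\operatorname{CVaR}_\beta(Y)-A\,\mathbb EY,\qquad\beta=\frac{A-1}{2A}.\tag{14}$$

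For the lower bound, take $Z=A$ on an upper tail event of $Y$ of probability $1-\beta$, and $Z=-A$ elsewhere.

For the upper bound, let $Z_k$ attain $S_k(Y)$ up to $1/k$. Then $\mathbb E|Z_k|\to A$, so

$$\mathbb E(|Z_k|-A)^2\le2A(A-\mathbb E|Z_k|)\to0.$$

Consequently $J(Z_k)\to0$, and $\mathbb E(YZ_k)\le y+A\,\mathbb E|Y-y|+o(1)$ for every real $y$. Minimizing over $y$ gives (14), by the formula $\operatorname{CVaR}_\beta(Y)=\min_y\{y+\mathbb E(Y-y)^+/(1-\beta)\}$ of Rockafellar and Uryasev (2002).

Under a cost of finite type, a Markowitz investor therefore ends up solving a long-only mean–CVaR problem with entropy penalty $A\tau H$.

## 5. Conclusion

For transport costs that are sums of identical terms, and for the risk functionals of Section 2, we found the exact scope of the $1/N$ theorem. It holds for all functionals and markets precisely when the convex envelope of the cost satisfies $\varphi'(x+1)/\varphi'(x)\to1$. This bears on the discussion of naive diversification in two ways.

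1. Large and symmetric ambiguity does not by itself justify equal weights. Across the metrics $d_{p,\varrho}$ it guarantees only that the weights asymptotically agree up to the factor $2^p-1$. Faster growing costs justify entropic or long-only optimization instead.
2. Risk functionals differ in their sensitivity to the ambiguity model, a comparison which Pflug et al. (2012) proposed for further study. For regular spectral functionals, the supremum of the limiting imbalance over all markets is exactly $\max\{1,\Lambda/\Gamma\}$. No functional in our class is more sensitive than CVaR.

For the Markowitz functional with a cost that has no type, we have only the upper bound of Proposition 1. Its sharpness in that case remains open.

## Appendix A. Passing to the convex envelope

**Lemma 4.** *Let $\varphi$ be a cost, not necessarily convex. Its convex envelope $\bar\varphi$ is a cost, and for every $b>0$ both give the same value in (4).*

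**Proof.** By (3), $\varphi\ge c|\cdot|^r-c'$ for some $c,c'>0$. This minorant is convex, so $\bar\varphi$ satisfies (3). The other properties of a cost are immediate.

By (2), it suffices to compare the suprema of $\mathbb E(Z\langle w,\Delta\rangle)$ for fixed $Z$. One inequality follows from $\bar\varphi\le\varphi$.

For the other, let $\Delta$ be feasible for $\bar\varphi$. Shrink it slightly, and approximate it in $L^r$ by simple functions of smaller absolute value. We may thus assume that $\Delta$ is simple and has $\bar\varphi$-cost strictly below $b$.

For each $n$ and each level set $E=\{\Delta_n=d\}$, write $d=\theta d'+(1-\theta)d''$ with $\theta\in[0,1]$ and

$$\theta\varphi(d')+(1-\theta)\varphi(d'')\le\bar\varphi(d)+\varepsilon.$$

Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. It yields $E'\subset E$ with $\mu(E')=\theta\mu(E)$ and $\mathbb E(Z\mathbb 1_{E'})=\theta\,\mathbb E(Z\mathbb 1_E)$. Replace $\Delta_n$ by $d'$ on $E'$ and by $d''$ on $E\setminus E'$. The objective is unchanged, and for small $\varepsilon$ the new perturbation is feasible for $\varphi$. □

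## References

Acerbi, C., 2002. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26, 1505–1518.

Bartl, D., Drapeau, S., Tangpi, L., 2020. Computational aspects of robust optimized certainty equivalents and option pricing. *Mathematical Finance* 30, 287–309.

Bera, A.K., Park, S.Y., 2008. Optimal portfolio diversification using the maximum entropy principle. *Econometric Reviews* 27, 484–512.

Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. *Regular Variation*. Cambridge University Press.

Blanchet, J., Murthy, K., 2019. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44, 565–600.

Carassus, L., Wiesel, J., 2023. Strategies with minimal norm are optimal for expected utility maximization under high model ambiguity. arXiv:2306.01503.

DeMiguel, V., Garlappi, L., Uppal, R., 2009. Optimal versus naive diversification: how inefficient is the 1/N portfolio strategy? *Review of Financial Studies* 22, 1915–1953.

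Hsieh, C.-H., Gan, R., 2026. Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032.

Jagannathan, R., Ma, T., 2003. Risk reduction in large portfolios: why imposing the wrong constraints helps. *Journal of Finance* 58, 1651–1684.

Mohajerin Esfahani, P., Kuhn, D., 2018. Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. *Mathematical Programming* 171, 115–166.

Pardhi, S., Deo, A., 2026. Minimizing portfolio tail risk via extreme-value distributionally robust optimization. arXiv:2612.42477.

Pflug, G.Ch., Pichler, A., Wozabal, D., 2012. The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking & Finance* 36, 410–417.

Pflug, G.Ch., Pohl, M., 2018. A review on ambiguity in stochastic portfolio optimization. *Set-Valued and Variational Analysis* 26, 733–757.

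Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

Wozabal, D., 2014. Robustifying convex risk measures for linear portfolios: a nonparametric approach. *Operations Research* 62, 1302–1315.

Wu, Q., Li, J.Y.-M., Mao, T., 2022. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.

Yadav, R., Mehra, A., 2026. Multi-period mean-expectile portfolio optimization under Wasserstein ambiguity: reformulation, degeneracy and the role of the ground metric. arXiv:2610.11917.
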